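# THE PRICE OF CHOOSING THE AUXILIARY OPERATOR IN FUNCTION-ON-FUNCTION REGRESSION WITH SPIKY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** A spiky coefficient surface can be estimated by writing it as a derivative, or another linear transform, of a penalized auxiliary function, and selecting the transform by cross-validation. We determine what this strategy can achieve for fully observed predictor curves that need not be smooth. The risk is the expected prediction error, truncated at one, in the worst case over predictors with bounded kurtosis and given eigenvalue decay, and over noise of bounded total variance. Our lower bounds allow any fitting algorithm that uses the predictors only through the inner product induced by the transform. We find the exact rate for every penalty order. An order that is too high loses a power of the sample size $n$, as does one that is too low. When the smoothness and the eigenvalue decay are unknown within fixed ranges, selecting among $J$ derivative orders multiplies the minimax risk by $n^{\Theta(1/J)}$, and selecting among the best $J$ arbitrary operators multiplies it by $n^{\Theta(1/J^2)}$, up to powers of $J$. Hence no list of fixed length is adaptive. In contrast, fitting the sum of one smooth surface and the second derivative of another attains the minimax rate for every Sobolev smoothness between zero and two.

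**Key words and phrases:** Adaptation, auxiliary function, function-on-function regression, minimax rate, over-smoothing, spiky functional data

## 1. Introduction

The function-on-function (FOF) linear model relates a response curve to a predictor curve through a coefficient surface. For centered curves, it is

$$Y(t)=\int_0^1X(s)\mathfrak B(s,t)\,ds+\varepsilon(t),\qquad 0\le t\le 1. \tag{1.1}$$

For spectra, chromatograms, and similar data, neither $X$ nor $\mathfrak B$ need be smooth. Luo and Qi (2023) proposed writing $\mathfrak B=D_s^{d_1}D_t^{d_2}\beta$, penalizing the roughness of the auxiliary function $\beta$, and choosing $d_1,d_2\in\{0,1,2\}$ by cross-validation. They observed large gains over direct smoothing, and suggested considering operators other than derivatives. Their error bound has order $n^{-1/2}$, plus a truncation term, for all derivative orders. It therefore leaves open how much the order matters, whether selecting it is enough, and what other operators could add.

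Existing theory does not settle these questions. For a scalar response, Crambes, Kneip and Sarda (2009) derived optimal rates for predictors described by their eigenvalue decay, with the penalty order matched to the smoothness of the coefficient. Cai and Yuan (2012) and Sun et al. (2018) assume that the true coefficient has a finite penalty. For rougher coefficients, the classical conclusion is that an excessive penalty order does no harm (Natterer (1984)). Gupta, Sivananthan and Sriperumbudur (2024) confirm this for functional regression when the penalty and the covariance have the same ordered eigenfunctions. Without such a link, their results again require a finite penalty. Spiky data have no such link, because a leading principal component can be a narrow peak.

We answer the three questions under the moment and eigenvalue conditions of Section 2.1, which leave the eigenfunctions arbitrary. We consider procedures that select one of $J$ fits, each of which uses the predictors only through the inner product induced by its own operator. Let $\gamma$ be the Sobolev smoothness of $\mathfrak B$ in $s$, and let $\alpha$ be the eigenvalue decay exponent.

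First, the best worst-case rate with a penalty of order $m$ is $n^{-a/(a+1)}$, where

$$a=(\alpha+2m)\min\{1,\gamma/m\}.$$

It is minimax only when $m=\gamma$. Second, when $(\gamma,\alpha)\in[0,2]\times[1,4]$ is unknown, every list of fixed length $J$ loses a power of $n$, even if its operators depend on $n$. The smallest possible exponent of the loss has order $1/J^2$, and order $1/J$ for lists of derivatives. Third, the loss disappears if the choices $d_1=0$ and $d_1=2$ are used together in one fit.

Our lower bounds start from a known idea: a rotation-invariant algorithm cannot favor one direction in an isotropic subspace (Ng (2004); Dicker (2016); Warmuth et al. (2024)). Related results for a single inner product include the lower bounds of Ayme and Loureiro (2025) for rules linear in the responses, and the comparison of spectral filters by Kim et al. (2026). We add two steps. One constructs a single predictor distribution that is unfavorable for $J$ noncommuting operators at once. The other is an eigenvalue inequality that limits how many smoothness classes one operator can serve. Two-component estimators have been used for other purposes by, for example, Chernozhukov, Hansen and Liao (2017) and Bing and Wang (2026).

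Section 2 determines the risk of a given list of operators. Section 3 optimizes over lists and presents the adaptive estimator. Section 4 treats square and triangle waves, and Section 5 concludes. Proofs are in the Supplementary Material that follows.

## 2. FOF Regression with Given Auxiliary Operators

### 2.1. Model and estimation rules

Identify $\mathfrak B$ with the Hilbert–Schmidt operator $B$ on $L_2[0,1]$ for which (1.1) reads $Y=BX+\varepsilon$. We observe $n$ independent copies of $(X,Y)$. We use $\|\cdot\|$ for Hilbert space and operator norms, $\preceq$ for the order of self-adjoint operators, and $u\otimes v$ for the map $x\mapsto\langle v,x\rangle u$.

**Condition 1.** $\mathrm EX=0$, $\mathrm E(\varepsilon\mid X)=0$, $\mathrm E(\|\varepsilon\|^2\mid X)\le1$, and $\mathrm E\langle X,u\rangle^4\le c_X(\mathrm E\langle X,u\rangle^2)^2$ for all $u$, where $c_X\ge3$ is fixed.

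**Condition 2.** For some $\alpha\ge1$, the covariance operator $\Sigma$ of $X$, with ordered eigenvalues $\lambda_j(\Sigma)$, belongs to

$$\mathcal C_\alpha=\Big\{\Sigma:\ \sum_{j\ge k}\lambda_j(\Sigma)\le k^{1-\alpha}\ \text{for all }k\ge1\Big\}.$$

For $\alpha=1$, Condition 2 says only that $\mathrm E\|X\|^2\le1$. For no $\alpha$ does it imply that the curves are smooth.

Let $\mathcal P_\alpha(B)$ be the set of laws with coefficient $B$ that satisfy both conditions. The loss and risk of a fitted predictor $f$ are

$$L(f)=\mathrm E_{X_{\rm new}}\|f(X_{\rm new})-BX_{\rm new}\|^2,\qquad R_\alpha(f,B)=\sup_{P\in\mathcal P_\alpha(B)}\mathrm E_P\min\{L(f),1\}.$$

An *auxiliary operator* is a bounded operator $A$ from a separable Hilbert space into $L_2[0,1]$. The squared norm of that space is the penalty. Put $K=AA^*$ and $[x,x']=\langle x,Kx'\rangle$.

A *Gram rule* for $A$ is a predictor whose value at $x$ is a measurable function of the responses, the products $[\cdot,\cdot]$ among $X_1,\ldots,X_n,x$, and an independent random seed. A *selection rule* for $A_1,\ldots,A_J$ fits a Gram rule for each operator and returns one of the $J$ fits. The choice may depend on the training data in any way.

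The simplest Gram rule is penalized least squares:

$$\widehat B_{A,\lambda}=\widehat\Theta A^*,\qquad \widehat\Theta=\arg\min_\Theta\ \frac1n\sum_{i=1}^n\|Y_i-\Theta A^*X_i\|^2+\lambda\|\Theta\|_{\rm HS}^2. \tag{2.1}$$

Principal component regression and partial least squares are Gram rules for $A=I$.

The method of Luo and Qi (2023) is a selection rule with $J=12$. Indeed, take $A=D^{d_1}$ on the Sobolev space $W^2$ with squared norm $\|\phi\|^2+\tau\|D^2\phi\|^2$. The solutions of their problem (2.5) lie in the span of the $A^*X_i$, so the resulting scores depend on the predictors only through $[\cdot,\cdot]$. All later steps use only these scores and the responses. They consider three values of $d_1$ and four of $\tau$.

### 2.2. Risk of a list of operators

For an integer $N\ge1$, define

$$\kappa_N=\sup_{\dim V=N}\ \min_{v\in V,\ \|v\|=1}[v,v],\qquad \nu_N=N^{-\alpha}\kappa_N,\qquad M_N=\nu_N(K+\nu_N)^{-1}.$$

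If $\nu_N=0$, let $M_N$ be the projection onto the null space of $K$. When $K$ is compact, $\kappa_N$ is its $N$th eigenvalue. The operators $M_N$ are nonincreasing in $N$. Set

$$\psi_n(B,A)=\min\Big\{1,\ \inf_{N\ge1}\Big(\frac Nn+\|BM_NB^*\|\Big)\Big\}.$$

**Theorem 1.** *Let $\alpha\ge1$, let $B$ have finite rank $p\ge1$, and let $A_1,\ldots,A_J$ be any auxiliary operators. Put $\psi=\min_j\psi_n(B,A_j)$.*

*(a) For some $j$ and $\lambda>0$, we have $R_\alpha(\widehat B_{A_j,\lambda},B)\le Cp\psi$, where $C$ depends only on $c_X$.*

*(b) If $n\psi\ge192J^3+4p$, there is a Gaussian law $P\in\mathcal P_\alpha(B)$ such that any Gram rules $f_j$ for $A_j$ satisfy*

$$P\Big\{\min_{1\le j\le J}L(f_j)\ge(2J)^{-\alpha-11}\psi\Big\}\ge\frac12 .$$

Part (b) concerns one fixed surface, and the rules may be designed with that surface in mind. It also bounds the smallest of the $J$ realized losses, so it applies to every method of selection.

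### 2.3. Rates for derivative orders

Let $e_1,e_2,\ldots$ be the orthonormal eigenfunctions of the form $\|D^2\phi\|^2$ on $W^2$, in order of increasing eigenvalue, and let $\Lambda e_k=ke_k$. Then $\|\Lambda^m\phi\|$ is equivalent to the $W^m$ norm for $0\le m\le2$.

Say that $A$ has *order* $m\ge0$ if $c\Lambda^{-2m}\preceq K\preceq C\Lambda^{-2m}$ for some positive constants. By Douglas (1966), this holds exactly when $A$ and $\Lambda^{-m}$ have the same range. Thus $D^{d_1}$ on $W^2$ has order $2-d_1$. Define

$$\mathcal B_\gamma=\Big\{B:\sum_kk^{2\gamma}\|Be_k\|^2\le1\Big\},\qquad r_n(\gamma,\alpha)=n^{-(\alpha+2\gamma)/(1+\alpha+2\gamma)}.$$

Theorem 4 confirms that $r_n$ is the minimax rate over $\mathcal B_\gamma$, as in the scalar case of Crambes, Kneip and Sarda (2009). A function $\varphi$ has *exact smoothness* $\gamma$ if $\sum_{k\ge N}\langle\varphi,e_k\rangle^2\asymp N^{-2\gamma}$. Throughout, $\zeta$ is a fixed function of norm one.

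**Theorem 2.** *Fix $\gamma>0$, $\alpha\ge1$, and operators $A_1,\ldots,A_J$ of orders $m_1,\ldots,m_J$. Put*

$$a(m)=(\alpha+2m)\min\{1,\gamma/m\},\qquad a(0)=\alpha,\qquad a=\max_ja(m_j).$$

*The infima below are over selection rules for this list.*

*(a) $\inf_f\sup_{B\in\mathcal B_\gamma}R_\alpha(f,B)\asymp n^{-a/(a+1)}$.*

*(b) Let $\mathfrak B(s,t)=\varphi(s)\zeta(t)$, where $\varphi$ has exact smoothness $\gamma$. If no $m_j$ equals $\gamma$, then $\inf_fR_\alpha(f,B)\asymp n^{-a/(a+1)}$.*

*(c) For the surface in (b) and any $m>\gamma$, there is a Gaussian law in $\mathcal P_\alpha(B)$, not depending on $n$, under which every Gram rule for $\Lambda^{-m}$ satisfies, for all large $n$,*

$$\mathrm E\min\{L(f),1\}\ge c\,\big\{n^{a(m)}(\log n)^{2\alpha}\big\}^{-1/(a(m)+1)}.$$

The function $a(m)$ has its unique maximum, $\alpha+2\gamma$, at $m=\gamma$. Over-smoothing therefore costs a power of $n$, which no choice of smoothing parameter or Gram rule can recover. This gives a precise form to the motivation of Luo and Qi (2023). Part (c) shows that the effect already occurs for one fixed population.

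## 3. Choice of the Auxiliary Operator

### 3.1. Selecting one operator from a list

In practice, $\gamma$ and $\alpha$ are unknown. Define the inefficiency of $f$ by

$$\mathcal I_n(f;\gamma,\alpha)=\sup_{B\in\mathcal B_\gamma}\frac{R_\alpha(f,B)}{r_n(\gamma,\alpha)},$$

and the price of a list of length $J$ by

$$\pi_n(J)=\inf_{A_1,\ldots,A_J}\ \inf_f\ \sup_{0\le\gamma\le2,\ 1\le\alpha\le4}\mathcal I_n(f;\gamma,\alpha).$$

Here $f$ ranges over selection rules, and the operators are arbitrary and may depend on $n$. Let $\pi_n^{\rm der}(J)$ be the same quantity for lists of the form $A_j=\Lambda^{-m_j}$, with real $m_j\ge0$. The following is our main result.

**Theorem 3.** *There are constants $c,C>0$, depending only on $c_X$, such that (a) and (b) hold for all large $n$ and all $1\le J\le\log n$.*

*(a) For arbitrary operators,*

$$cJ^{-19}n^{1/(205J^2)}\le\pi_n(J)\le Cn^{2/J^2}.$$

*(b) For derivative orders,*

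$$cJ^{-19}n^{1/(80J)}\le\pi_n^{\rm der}(J)\le Cn^{1/J}.$$

*(c) Suppose $\alpha\in[1,4]$ is known. There is one operator, depending on $n$ and $\alpha$, with a Gram rule for which $\sup_{0\le\gamma\le2}\mathcal I_n(f;\gamma,\alpha)$ is bounded. For any $J$ operators not depending on $n$, there are infinitely many $n$ at which this supremum is at least $c_Jn^{1/(490J^2)}$ for every selection rule, where $c_J>0$.*

Operators other than derivatives thus help, but only to a limited extent. The number of derivative orders needed for a bounded price is, in order of magnitude, between $\log n/\log\log n$ and $\log n$. For general operators, it is between the square roots of these two quantities. The upper bound in (a) is attained by the explicit operators

$$K_je_k=\exp\Big\{\frac{(b_j\log n-\log k)_+^2}{\log n}\Big\}e_k,\qquad b_j=\frac{3(2j-1)}{2J},\quad 1\le j\le J. \tag{3.1}$$

Each acts as a penalty whose order decreases with the frequency.

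### 3.2. Using two auxiliary functions together

Write $\mathfrak B=\beta_1+D_s^2\beta_2$, and give each auxiliary function its own roughness penalty in $s$. With $B_1$ and $B_2$ denoting the operators of the two summands, we minimize

$$\frac1n\sum_{i=1}^n\|Y_i-(B_1+B_2)X_i\|^2+\lambda N^{-4}\sum_kk^4\|B_1e_k\|^2+\lambda\|B_2\|_{\rm HS}^2. \tag{3.2}$$

This is (2.1) with $K=I+N^4\Lambda^{-4}$, so it requires only the Gram matrices of orders zero and two.

Let $\mathcal L$ be the set of integer powers of two in $[n^{-10},n^{10}]$. Fit (3.2) on half of the sample, for each $\lambda\in\mathcal L$ and each power of two $N\in[1,2n]$. Let $\widehat B^{\,\rm sum}$ be the fit with the smallest squared error on the other half.

**Theorem 4.** *For $n\ge2$, $\alpha\ge1$, and $\|B\|_{\rm HS}\le1$,*

$$R_\alpha(\widehat B^{\,\rm sum},B)\le C\inf_{N\ge1}\Big\{\frac Nn+N^{-\alpha}\sum_k\min\{1,(k/N)^4\}\|Be_k\|^2\Big\}+\frac{C(\log n)^2}{n}, \tag{3.3}$$

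*where $C$ depends only on $c_X$. For every $\gamma\in[0,2]$ and $\alpha\ge1$,*

$$\sup_{B\in\mathcal B_\gamma}R_\alpha(\widehat B^{\,\rm sum},B)\asymp\inf_f\sup_{B\in\mathcal B_\gamma}R_\alpha(f,B)\asymp r_n(\gamma,\alpha),$$

*where the infimum is over all predictors. The constants are uniform for bounded $\alpha$.*

The estimator uses neither $\gamma$ nor $\alpha$, and $B$ may have infinite rank. There is no conflict with Theorem 3, because the weight $N$ takes about $\log_2n$ values.

## 4. Application to Square and Triangle Waves

Luo and Qi (2023) build their spiky test surfaces from square and triangle waves. Consider $\mathfrak B(s,t)=\varphi(s)\zeta(t)$, where $\varphi$ is such a wave and $\|\varphi\|\le1$.

These waves have exact smoothness $\gamma=1/2$ and $\gamma=3/2$, respectively. To see this, note that their second $L_2$ moduli of smoothness satisfy $\omega_2(\varphi,h)^2\asymp h^{2\gamma}$. The equivalence of this modulus with the $K$-functional (DeVore and Lorentz (1993, Chapter 6)) gives

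$$\sum_k\min\{1,(k/N)^4\}\langle\varphi,e_k\rangle^2\asymp\omega_2(\varphi,1/N)^2+N^{-4}\|\varphi\|^2\asymp N^{-2\gamma}.$$

The upper bound on the tail sums follows. It implies that the terms with $k<\epsilon N$ contribute at most $C\epsilon^{4-2\gamma}N^{-2\gamma}$. Taking $\epsilon$ small gives the lower bound on the tail sums.

**Table 1.** Exponents $b$ of the risk $n^{-b}$. The columns for $d_1$ give exact rates for the best Gram rule, by Theorem 2(b). The last column gives the rate guaranteed by (3.3).

| Wave | $\alpha$ | $d_1=0$ | $d_1=1$ | $d_1=2$ | $\widehat B^{\,\rm sum}$ |
|---|---|---|---|---|---|
| Square | 1 | 5/9 | 3/5 | 1/2 | 2/3 |
| Square | 3 | 7/11 | 5/7 | 3/4 | 4/5 |
| Triangle | 1 | 15/19 | 3/4 | 1/2 | 4/5 |
| Triangle | 3 | 21/25 | 5/6 | 3/4 | 6/7 |

For the square wave, a suitable derivative improves on direct smoothing by a power of $n$. In every row, the sum improves by a further power of $n$ on any selection among the three orders.

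## 5. Conclusion

When the eigenfunctions of the predictor are unrestricted, the auxiliary operator determines the best worst-case rate of a Gram rule. No list of fixed length adapts to both the smoothness and the eigenvalue decay, whereas a weighted sum of two operators does.

The results assume one fully observed predictor. They take the worst case over noise covariances of bounded trace, and this is why smoothing in $t$ cannot improve the rates. For a particular noise covariance, the order $d_2$ may matter. The lower bounds for selection do not cover wavelet thresholding or methods that combine several fits. Finally, Theorem 3 identifies the order of the exponents in $J$, but not their best constants.

## Supplementary Material

### S1. Two lemmas for the upper bounds

Both lemmas use standard arguments. The first combines a ridge decomposition (Hsu, Kakade and Zhang (2014)) with a truncation argument in the spirit of Koltchinskii and Mendelson (2015). We write $P_n$ for a sample average.

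**Lemma 1.** *If $\lambda>0$ and $\lambda\ge\nu_N$, then*

$$R_\alpha(\widehat B_{A,\lambda},B)\le C\big[N/n+\lambda\operatorname{tr}\{B(K+\lambda)^{-1}B^*\}\big],$$

*where $C$ depends only on $c_X$.*

**Proof.** Put $Z=A^*X$, $T=A^*\Sigma A$, $\widehat T=P_nZ\otimes Z$, and $z=(T+\lambda)^{-1/2}Z$.

The operator $(K-\kappa_N)_+$ has rank less than $N$. Hence $\Sigma^{1/2}K\Sigma^{1/2}\preceq F+\kappa_N\Sigma'$, where $F\succeq0$ has rank at most $2N$, and $\Sigma'$ is $\Sigma$ with its first $N-1$ eigenvalues removed. The left side has the same nonzero eigenvalues as $T$. Taking the trace in a basis adapted to the range of $F$ gives

$$\mathrm E\|z\|^2=\operatorname{tr}\{T(T+\lambda)^{-1}\}\le2N+\kappa_NN^{1-\alpha}/\lambda\le3N.$$

Because the loss is truncated, we may assume $3N/n\le1/(2048c_X)$.

Let $g(x)=\min\{x^2,2c_X\}$. For a unit vector $v$, we have $\mathrm E\langle z,v\rangle^2\le1$. The inequality $x^2-g(x)\le x^4/(8c_X)$ then gives $\mathrm E\{\langle z,v\rangle^2-g(\langle z,v\rangle)\}\le1/8$. By symmetrization and contraction,

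$$\mathrm E\sup_{\|v\|=1}(P-P_n)g(\langle z,v\rangle)\le4\sqrt{2c_X}\sqrt{3N/n}\le1/8.$$

By the bounded differences inequality, this supremum is at most $3/8$ with probability at least $1-\exp\{-n/(32c_X^2)\}$. On that event, $(P-P_n)\langle z,v\rangle^2\le1/2$ for all unit $v$, and so $\widehat T+\lambda\succeq(T+\lambda)/2$.

Let $\Theta_\lambda$ minimize $\mathrm E\|BX-\Theta Z\|^2+\lambda\|\Theta\|_{\rm HS}^2$, and put $b=\mathrm E\|BX-\Theta_\lambda Z\|^2$. Comparing with $\Theta=B(K+\lambda)^{-1}A$ and using $\Sigma\preceq I$, we get

$$b\le\lambda\operatorname{tr}\{B(K+\lambda)^{-1}B^*\}.$$

The normal equations give

$$(\widehat\Theta-\Theta_\lambda)(\widehat T+\lambda)=(P_n-P)\{(Y-\Theta_\lambda Z)\otimes Z\}.$$

On the event above, it follows that $L\le2b+8\|\Delta\|_{\rm HS}^2$, where $\Delta=(P_n-P)\{(Y-\Theta_\lambda Z)\otimes z\}$. Condition 1 and the Cauchy–Schwarz inequality, applied coordinatewise, give $\mathrm E\|\Delta\|_{\rm HS}^2\le3N(1+c_Xb)/n$. The complementary event contributes at most $C/n$. ∎

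**Lemma 2.** *Suppose $H$ linear predictors $f_h$ are fitted on half of the sample, and $\widehat f$ minimizes the squared error on the other half. Under Condition 1,*

$$\mathrm E\min\{L(\widehat f),1\}\le8\min_h\mathrm E\min\{L(f_h),1\}+CH/n.$$

**Proof.** Condition on the first half, and let $P_n$ average over the second. Put $\Delta_h=f_h(X)-BX$ and $\ell_h^2=L(f_h)$. By Chebyshev's inequality, outside an event of probability at most $CH/n$, we have $\ell_h^2/2\le P_n\|\Delta_h\|^2\le3\ell_h^2/2$ for all $h$.

Let $W=\max_h|P_n\langle\varepsilon,\Delta_h\rangle|/\ell_h$, with $0/0=0$. Then $\mathrm EW^2\le CH/n$. Outside the exceptional event, the selected index $\widehat h$ satisfies

$$\ell_{\widehat h}^2/2-2W\ell_{\widehat h}\le3\ell_h^2/2+2W\ell_h\qquad\text{for every }h.$$

Thus $\ell_{\widehat h}^2\le8\ell_h^2+24W^2$. Truncate and take expectations. ∎

### S2. Proof of Theorem 1

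Part (a) follows from Lemma 1 and the bound $\operatorname{tr}(BM_NB^*)\le p\|BM_NB^*\|$. Take $\lambda=\nu_N$, or take $\lambda$ sufficiently small if $\nu_N=0$.

For part (b), we first record the rotation argument in the form that we need.

**Lemma 3.** *Let $X=X^\circ+\sum_{k=1}^d\xi_kx_k$ and $\varepsilon=\varepsilon^\circ+\sigma\eta y$, where $\|y\|=1$ and $(\xi,\eta)$ is standard normal and independent of $(X^\circ,\varepsilon^\circ)$. Suppose that*

- *$[x_k,x_l]=\tau1_{\{k=l\}}$ for some $\tau\ge0$, and $[X^\circ,x_k]=0$ almost surely;*
- *$Bx_1=\rho y$ with $\rho>0$, and $Bx_k=0$ for $k\ge2$.*

*Then every Gram rule satisfies*

$$P\{L(f)<\rho^2/2\}\le(2n\rho^2/\sigma^2+3)/d.$$

**Proof.** Apply one orthogonal matrix to the vectors $\xi$ of all training observations and of the new observation. This preserves their law and all products $[\cdot,\cdot]$. Hence, for every unit vector $q\in\mathbb R^d$, the distribution of the loss is unchanged if the regression function is replaced by

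$$F_q=BX^\circ+\rho\langle\xi,q\rangle y,$$

both in the responses and in the loss. We may therefore take $q$ uniform on the sphere.

Reveal the seed, the training values of $(X^\circ,\varepsilon^\circ,\xi)$, and the training values of $\rho\langle\xi,q\rangle+\sigma\eta$. These data determine the fitted function. Comparison with the law for $\rho=0$ shows that their mutual information with $q$ is at most $n\rho^2/(2\sigma^2)$.

If the loss is finite, project $f-BX^\circ$, as a square-integrable function of the new $(X^\circ,\xi)$, onto $\{\langle\xi,w\rangle y:w\in\mathbb R^d\}$. Write the projection as $\rho\langle\xi,\widehat w\rangle y$. Then $L\ge\rho^2\|\widehat w-q\|^2$.

Consequently, $L<\rho^2/2$ implies $\langle\widehat w/\|\widehat w\|,q\rangle>2^{-1/2}$. A fixed cap of this form has probability at most $e^{-d/4}$ (Ball (1997, Lemma 2.2)). Fano's inequality now gives

$$P\{L<\rho^2/2\}\le\frac{n\rho^2/(2\sigma^2)+\log2}{d/4}. \qquad ∎$$

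We also use the fact that

$$\Sigma_1,\Sigma_2\in c\,\mathcal C_\alpha\quad\Longrightarrow\quad\Sigma_1+\Sigma_2\in2^\alpha c\,\mathcal C_\alpha. \tag{S.1}$$

To bound the $k$th tail sum, project out the first $\lceil k/2\rceil-1$ eigenvectors of each summand.

Put $N=\lfloor n\psi/2\rfloor$ and $d=\lfloor N/(4J^2)\rfloor$. Then $N\ge2p$ and $d\ge n\psi/(16J^2)$. A subscript $j$ refers to $A_j$. By the definition of $\psi$, we have $\|BM_{j,N}B^*\|\ge\psi/2$ for every $j$.

*Step 1: a signal direction for each operator.* Applying $M_{j,N}^{1/2}$ to a suitable vector of norm at most one gives $u_j$ with

$$\|u_j\|\le1,\qquad[u_j,u_j]_j\le\nu_{j,N},\qquad\|Bu_j\|^2=\psi/2.$$

Let $U:\mathbb R^J\to L_2$ send the $j$th coordinate vector $\mathbf e_j$ to $u_j$. Then $\|BU\|^2\le J\psi/2$.

Let $\Pi_j$ be the spectral projection of $U^*K_jU$ for eigenvalues greater than $4J\nu_{j,N}$. Because $[u_j,u_j]_j\le\nu_{j,N}$, we have $\|\Pi_j\mathbf e_j\|^2\le1/(4J)$. Therefore,

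$$\|BU(I-\Pi_j)\|\ge\|Bu_j\|-\|BU\Pi_j\mathbf e_j\|\ge\tfrac12\sqrt{\psi/2}.$$

It follows that $U^*K_jU$ has a unit eigenvector $w_j$, with eigenvalue $\tau_j\le4J\nu_{j,N}$, such that

$$\psi/(8J)\le\|BUw_j\|^2\le J\psi/2. \tag{S.2}$$

*Step 2: directions without signal.* For $j=1,\ldots,J$ in turn, we choose $v_{j,2},\ldots,v_{j,d}$ with three properties:

- They lie in the null space of $B$.
- They are orthogonal, in all $J$ forms, to $u_1,\ldots,u_J$ and to the vectors chosen for earlier indices.
- They satisfy $[v_{j,k},v_{j,l}]_j=\tau_j1_{\{k=l\}}$.

If $\tau_j=0$, take zero vectors. Otherwise, start from an $N$-dimensional space on which $[v,v]_j\ge\kappa_{j,N}\|v\|^2/2$. The first two properties impose at most $p+J^2d\le3N/4$ linear constraints. At least $d$ dimensions remain, so the third property can be met. In both cases, $\|v_{j,k}\|^2\le8JN^{-\alpha}$.

*Step 3: the common law.* Put $h^2=(2J)^{-\alpha-7}$ and $y_j=BUw_j/\|BUw_j\|$. With $\omega\in\mathbb R^J$, $\xi_{j,k}$, and $\eta_j$ independent and standard normal, define

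$$X=h\Big(U\omega+\sum_{j=1}^J\sum_{k=2}^d\xi_{j,k}v_{j,k}\Big),\qquad\varepsilon=J^{-1/2}\sum_{j=1}^J\eta_jy_j.$$

The operator $UU^*$ has rank and trace at most $J$, so it lies in $J^\alpha\mathcal C_\alpha$. The covariance of the double sum has rank at most $N$ and trace at most $8J^2dN^{-\alpha}\le2N^{1-\alpha}$, so it lies in $2\mathcal C_\alpha$. By (S.1), Condition 2 holds. Condition 1 holds because the law is Gaussian, $\varepsilon$ is independent of $X$, and $\mathrm E\|\varepsilon\|^2=1$.

*Step 4: all $J$ fits fail.* Fix $j$. Apply Lemma 3 with

$$x_1=hUw_j,\qquad\xi_1=\langle\omega,w_j\rangle,\qquad x_k=hv_{j,k}\ \ (k\ge2),\qquad y=y_j,\qquad\sigma^2=1/J.$$

The rest of $X$ is orthogonal to these vectors in $[\cdot,\cdot]_j$, by Step 2 and because $w_j$ is an eigenvector of $U^*K_jU$. Here $\rho=h\|BUw_j\|$, so (S.2) gives

$$P\Big\{L(f_j)<\frac{h^2\psi}{16J}\Big\}\le\frac{nJ^2h^2\psi+3}{d}\le16J^4h^2+\frac{48J^2}{n\psi}\le\frac1{2J}.$$

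A union bound and the inequality $16J\le(2J)^4$ complete the proof. ∎

### S3. Proof of Theorem 2

For an operator $A$ and $\gamma>0$, put

$$\theta(A,N)=\max_{\|\Lambda^\gamma\varphi\|\le1}\langle\varphi,M_N\varphi\rangle=\|\Lambda^{-\gamma}M_N\Lambda^{-\gamma}\|.$$

For $B\in\mathcal B_\gamma$, we have $\operatorname{tr}(BM_NB^*)\le\theta(A,N)$.

**Lemma 4.** *Suppose $N\le n$ and $\theta(A_j,N)\ge c_0N/n$ for all $j$, where $0<c_0\le1$ and $c_0N\ge784J^7$. Then some rank-one $B\in\mathcal B_\gamma$ satisfies*

$$R_\alpha(f,B)\ge(2J)^{-\alpha-11}\frac{c_0N}{8J^4n}$$

*for every selection rule $f$.*

**Proof.** Let $\varphi_j$ attain $\theta_j=\theta(A_j,N)$. Put $\varphi=J^{-1}\sum_jt_j\varphi_j$, with the $t_j$ independent and uniform on $[-1,1]$. Then $\|\Lambda^\gamma\varphi\|\le1$.

Conditioning on all coefficients except $t_j$ shows that $|\langle\varphi,M_{j,N}\varphi_j\rangle|<\theta_j/(2J^2)$ with probability at most $1/(2J)$. Fix coefficients that avoid all $J$ events. By the Cauchy–Schwarz inequality, $\langle\varphi,M_{j,N}\varphi\rangle\ge\theta_j/(4J^4)$ for every $j$.

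Take $B=\zeta\otimes\varphi$. We have $M_{j,N'}\succeq M_{j,N}$ for $N'\le N$, and $N'/n>N/n$ otherwise. Hence $\psi_n(B,A_j)\ge c_0N/(4J^4n)$ for all $j$. Apply Theorem 1(b). ∎

**Part (a).** For $A=\Lambda^{-m}$,

$$2^{-1-2\gamma}N^{-a(m)}\le\theta(A,N)=\max_k\frac{k^{-2\gamma}}{1+N^{\alpha+2m}k^{-2m}}\le N^{-a(m)}. \tag{S.3}$$

If $m\le\gamma$, take $k=1$ for the lower bound, and drop the $1$ in the denominator for the upper bound. If $m>\gamma$, take $k=\lceil N^{1+\alpha/(2m)}\rceil$ for the lower bound, and use $1+x\ge x^{\gamma/m}$ for the upper bound.

For any other fixed operator of order $m$, we have $\kappa_N\asymp N^{-2m}$, and $M_N$ changes by at most constant factors in the order $\preceq$. Now apply Lemmas 1 and 4 with $N=\lceil n^{1/(1+a)}\rceil$.

**Part (b).** For an operator of order $m>0$, put $k_0=N^{1+\alpha/(2m)}$. If $m\ne\gamma$, summation over dyadic blocks gives

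$$\langle\varphi,M_N\varphi\rangle\asymp\sum_k\min\{1,(k/k_0)^{2m}\}\langle\varphi,e_k\rangle^2\asymp k_0^{-2\min\{m,\gamma\}}=N^{-a(m)}.$$

For $m=0$, the left side has order $N^{-\alpha}$. Apply Theorem 1.

**Part (c).** Let $E_l$ be the span of the $e_k$ with $q^l\le k<q^{l+1}$, and let $\varphi_l$ be the projection of $\varphi$ onto $E_l$. For a sufficiently large integer $q\ge3$, exact smoothness gives $\|\varphi_l\|^2\asymp q^{-2\gamma l}$.

For $l\ge1$, put $i(l)=\lceil l\{1+\alpha/(2m)\}\rceil$. This sequence is strictly increasing, and $i(l)>l$. Define

$$x_{l,1}=l^{-\alpha}\varphi_{i(l)}/\|\varphi_{i(l)}\|,\qquad\tau_l=[x_{l,1},x_{l,1}]\le l^{-2\alpha}q^{-l(\alpha+2m)}.$$

In $E_l$, choose vectors $x_{l,2},\ldots,x_{l,q^l}$ that satisfy $\langle x_{l,k},\varphi_l\rangle=[x_{l,k},\varphi_l]=0$ and $[x_{l,k},x_{l,k'}]=\tau_l1_{\{k=k'\}}$. This is possible because $\dim E_l\ge q^l+1$. All the vectors $x_{l,k}$, over all $l$, are then mutually orthogonal in $[\cdot,\cdot]$.

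For $k\ge2$, we have $\|x_{l,k}\|^2\le q^{2m}l^{-2\alpha}q^{-l\alpha}$. Given an integer $N$, the levels with $q^l\le N/2$ contain fewer than $N$ of these vectors. The other levels have total squared norm at most $CN^{1-\alpha}$. The vectors $x_{l,1}$ have squared norms $l^{-2\alpha}$, whose tail sums are also at most $CN^{1-\alpha}$.

By (S.1), the Gaussian curve $X=h\sum_{l,k}\xi_{l,k}x_{l,k}$ satisfies Condition 2 for a small constant $h$. Take $\varepsilon=\eta\zeta$. Lemma 3 applies at each level $l$, with $d=q^l$, $\sigma=1$, and $\rho_l^2\asymp l^{-2\alpha}q^{-la(m)}$.

Choose the least $l$ with $n\rho_l^2\le q^l/8$. For large $n$, we obtain $L\ge\rho_l^2/2$ with probability at least $1/2$. Minimality gives $\rho_l^2\asymp q^l/n$. Hence $l\asymp\log n$ and $q^{l(1+a(m))}\asymp n(\log n)^{-2\alpha}$, which proves the claim. ∎

### S4. Proof of Theorem 3

**Lower bound in (a).** Suppose $\kappa_N>0$. The definition of $\theta=\theta(A,N)$ implies $\Lambda^{-2\gamma}\preceq\theta(I+K/\nu_N)$. The max–min principle then gives $k^{-2\gamma}\le\theta(1+N^\alpha\kappa_k/\kappa_N)$ for every $k$. Therefore,

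$$\theta(A,N)\ge\tfrac12N^{-\alpha-2\gamma}(N/k)^{2\gamma}\min\{N^\alpha,\kappa_N/\kappa_k\}. \tag{S.4}$$

This inequality does not require $K$ to commute with $\Lambda$.

Let $S\ge1$ and $\delta=1/(8J^2)$. For $i=0,\ldots,J$, take any $\alpha_i\in[1,4]$, and put

$$\gamma_i=\frac12+\frac i{2J},\qquad g_i=1+\frac i{4J},\qquad N_i=\lceil S^{g_i}\rceil.$$

Say that $A$ *misses* $i$ if, with parameters $(\gamma_i,\alpha_i)$,

$$\theta(A,N_i)\ge\tfrac18S^\delta N_i^{-\alpha_i-2\gamma_i}.$$

We claim that every operator misses at least one of any two indices $i<l$.

If $\kappa_{N_i}=0$, the null space of $K$ contains a unit vector in the span of $e_1,\ldots,e_{N_i}$. Then $\theta(A,N_i)\ge N_i^{-2\gamma_i}$, so $i$ is missed. The same argument applies to $l$.

Otherwise, put $Q_{il}=(N_i/N_l)^{2\gamma_i}\kappa_{N_i}/\kappa_{N_l}$, and define $Q_{li}$ symmetrically. The eigenvalues cancel in the product:

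$$Q_{il}Q_{li}=(N_l/N_i)^{2(\gamma_l-\gamma_i)}\ge S^{2\delta}/2.$$

Thus one of the two factors is at least $S^\delta/4$. Also, for either ordering of the two indices,

$$(N_i/N_l)^{2\gamma_i}N_i^{\alpha_i}\ge S^{1/2}/4\ge S^\delta/4.$$

The claim follows from (S.4).

Each operator therefore misses all but at most one of the $J+1$ indices. Hence some index $i$ is missed by all $J$ operators.

Now take $S=n^{1/5}$, and define $\alpha_i$ by $g_i(1+\alpha_i+2\gamma_i)=5+\delta$. These values lie in $[1,4]$. At the index missed by all the operators, $\theta(A_j,N_i)\ge cN_i/n$ for every $j$.

Lemma 4 applies for large $n$, because $N_i\ge n^{1/5}$ and $J\le\log n$. It gives a risk of at least $cJ^{-19}N_i/n$. Finally,

$$\frac{N_i/n}{r_n(\gamma_i,\alpha_i)}\ge S^{\delta/(1+\alpha_i+2\gamma_i)}\ge S^{\delta/(5+1/8)}=n^{1/(205J^2)}.$$

**Upper bound in (a).** Let $\Phi$ be a nonincreasing real function on $[0,\infty)$, and define $Ke_k=n^{\Phi(\log k/\log n)}e_k$. For $\delta'\ge0$, put $x=(1+\delta')/(1+\alpha+2\gamma)$. Suppose that

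$$\Phi(u)+2\gamma u\ge\Phi(x)+2\gamma x-\delta'\qquad\text{for all }u\ge0. \tag{S.5}$$

Take $N=\lceil n^x\rceil$ and $\lambda=n^{\Phi(x)-\alpha x}$. Then $\lambda\ge\nu_N$, and

$$\sup_k\lambda k^{-2\gamma}/\kappa_k\le n^{\delta'-(\alpha+2\gamma)x}=n^{x-1}.$$

By Lemma 1, the risk over $\mathcal B_\gamma$ is at most

$$Cn^{x-1}\le Cn^{\delta'/2}r_n(\gamma,\alpha). \tag{S.6}$$

Rounding $\lambda$ up to a power of two, or fitting on half of the sample, changes only the constant.

For $J\ge2$, use the operators (3.1), for which $\Phi_j(u)=(b_j-u)_+^2$. Set $\delta'=9/(4J^2)$. Because $x+\gamma\in[0,3]$, some $j$ has $(b_j-x-\gamma)^2\le\delta'$. For this $j$,

$$\Phi_j(u)+2\gamma u\ge2\gamma b_j-\gamma^2\ge\Phi_j(x)+2\gamma x-(b_j-x-\gamma)^2,$$

so (S.5) holds. The rounded value of $\lambda$ lies in $\mathcal L$.

Choosing $(j,\lambda)$ by validation is a selection rule. By Lemma 2, it adds at most $CJ\log n/n$ to a constant multiple of (S.6). This term is negligible, because $r_n\ge n^{-8/9}$. For $J=1$, the asserted bound is immediate from $R_\alpha\le1$.

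**Part (b).** For the lower bound, take $\alpha=1$. Among the $J+1$ values $\gamma_i$, some $\gamma$ is at distance at least $1/(4J)$ from every $m_j$. For this $\gamma$,

$$a(m_j)\le a':=1+2\gamma-1/(5J)\qquad\text{for all }j.$$

Apply (S.3) and Lemma 4 with $N=\lceil n^{1/(1+a')}\rceil$. The result follows because $1/(1+a')-1/(2+2\gamma)\ge1/(80J)$.

For the upper bound, take $m_j=2(j-1)/J$. Given $\gamma\in[0,2]$, some $m_j$ lies in $[\gamma-2/J,\gamma]$. Apply Lemma 1 with $N=\lceil n^{1/(1+\alpha+2m_j)}\rceil$ and with $\lambda\in\mathcal L$ between $\nu_N$ and $2\nu_N$. The risk is at most $Cr_n(m_j,\alpha)\le Cn^{1/J}r_n(\gamma,\alpha)$. Lemma 2 again covers the selection.

**Part (c).** The function $G(x)=(1+\alpha)x-\log x$ is convex. It has slope $-2\gamma$ at $x_\gamma=1/(1+\alpha+2\gamma)$. Let $\Phi$ be the maximum of its tangent lines at the points $x_\gamma$, for $0\le\gamma\le2$. Then $\Phi$ is nonincreasing, and (S.5) holds with $\delta'=0$ for every $\gamma$. The first assertion follows from (S.6) and Lemma 2.

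For the second assertion, repeat the argument for the lower bound in (a), with all $\alpha_i=\alpha$. For each large $S$, take an index $i$ missed by the whole list, and set $n=\lceil S^{g_i(1+\alpha+2\gamma_i)-\delta}\rceil$. Lemma 4 gives an inefficiency of at least $c_JS^{\delta/7}$. Because $n\le2S^{35/4}$, this is at least $c_J'n^{1/(490J^2)}$. Let $S\to\infty$. ∎

### S5. Proof of Theorem 4

It suffices to prove (3.3) for each index $N_0\le n$. Let $N$ be the power of two in $[N_0,2N_0)$. For $K=I+N^4\Lambda^{-4}$, we have $\nu_N=2N^{-\alpha}$.

Round $\max\{\nu_N,1/n\}$ up to a value $\lambda\in\mathcal L$. Then

$$\lambda\operatorname{tr}\{B(K+\lambda)^{-1}B^*\}\le4N_0^{-\alpha}\sum_k\min\{1,(k/N_0)^4\}\|Be_k\|^2+\frac2n.$$

There are $O\{(\log n)^2\}$ candidates, so Lemmas 1 and 2 give (3.3). On $\mathcal B_\gamma$ with $\gamma\le2$, the sum in (3.3) is at most $N^{-2\gamma}$. Optimizing over $N$ gives the rate $r_n$.

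For the lower bound, put $N=\lfloor n^{1/(1+\alpha+2\gamma)}\rfloor$. With independent standard normal $\xi_k$ and $\eta$, and for $\omega\in\{-1,1\}^N$, let

$$X=N^{-\alpha/2}\sum_{k\le N}\xi_ke_k,\qquad\varepsilon=\eta\zeta,\qquad B_\omega=N^{\alpha/2}n^{-1/2}\,\zeta\otimes\sum_{k\le N}\omega_ke_k.$$

Conditions 1 and 2 hold, and $B_\omega\in\mathcal B_\gamma$. Sample laws that differ in one sign have Kullback–Leibler divergence $2$.

Estimate $\omega_k$ by the sign of the coefficient of the fitted predictor on $\xi_k\zeta$. The truncated loss is at least the number of wrong signs divided by $n$. By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), the expected number of wrong signs is at least $cN$ for some $\omega$. The minimax risk is therefore at least $cN/n\asymp r_n(\gamma,\alpha)$. ∎
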